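# The optimal Gaussian kernel machine is asymptotically the sparsest

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal hyperplane is selected for its margin, and its sparsity is a by-product. We ask how much sparser any other expansion over the training points can be, if it has to classify them correctly. For the Gaussian kernel and $l$ random patterns in a fixed dimension we show that the saving is $o(l)$ terms, simultaneously for all labellings. In fact the number $s$ of support vectors is a sharp threshold: no set of $s-\epsilon l$ training points carries such an expansion, while every set of $s+\epsilon l$ points does. Up to $o(l)$, this number is the dimension of the smallest polynomial space separating the data. We deduce that for iid examples the fraction of support vectors is asymptotically at most $1/2$, and at least $2\eta(1-\eta)$ under label noise of rate $\eta$.

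## 1 Introduction

Kowalczyk [12] showed that for analytic kernels the expansion of an optimal kernel machine is almost surely unique, and that it can be sparse only if the cost function is partially insensitive. He also identified the expected fraction of support vectors with the expected margin error, which refines Vapnik's bound [16]. These results do not tell us how sparse the machine is, nor whether a different machine could represent the same data with fewer terms.

One would expect that it could. Minimizing the number of non-zero variables in a system of linear inequalities is NP-hard [1], and margin maximization makes no attempt at it. Many methods aim at shorter expansions, using free centres [4] or a random subset of the data [13]. Cotter, Shalev-Shwartz and Srebro [6] bound the necessary length in terms of the margin. Their bound is optimal in the worst case, but gives no comparison with the best expansion for the data at hand.

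Where the number of support vectors is known, it is often large. Steinwart [15] showed that for suitably regularized soft margin machines with the Gaussian kernel their fraction tends to twice the Bayes risk. In high dimensions every training point can be a support vector [11].

We consider the hard margin machine with the Gaussian kernel in a fixed dimension, and show that it solves the sparsest representation problem up to $o(l)$ terms, even for adversarial labels. For instance, random labels require $(1/2+o(1))l$ terms, however the centres are selected from the sample. Cover's counting theorem [7] with a union bound over the centres gives only about $0.11\,l$.

The proof shows that any $m$ Gaussians centred at the data behave like the first $m$ monomials. For fixed generic points and width tending to infinity this is the known flat limit [9, 2]. Here the width may be constant or shrinking, and the estimates have to hold for all subsets of a growing sample at once. They rest on a quantitative form of the general position argument in [12].

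Section 2 contains the statements and proofs, and Section 3 comments on their scope.

## 2 Main results

Consider patterns $x_1,\dots,x_l\in\mathbb R^n$, a labelling $y\in\{\pm1\}^l$ and the kernel $k(x,x')=\exp(-|x-x'|^2/\sigma)$. A set $J\subset\{1,\dots,l\}$ *fits* $y$ if some expansion

$$\hat y(x)=\sum_{j\in J}\alpha_jk(x_j,x)+b \tag{1}$$

satisfies $y_i\hat y(x_i)>0$ for all $i\le l$. The bias $b$ is either free throughout or fixed at $0$ throughout.

The *optimal machine* $\hat y=f+b$ minimizes the RKHS norm of $f$ subject to $y_i\hat y(x_i)\ge1$ for all $i$. Its expansion is unique. Let $I=\{i;\ \alpha_i\ne0\}$ and let $s(y):=\#I$ be the number of support vectors. The Kuhn-Tucker conditions give

$$y_i\hat y(x_i)=1\quad\text{and}\quad y_i\alpha_i>0\qquad(i\in I). \tag{2}$$

List the monomials in $n$ variables in order of non-decreasing degree. Let $V_d$ be the span of the first $d$ of them and $D_d$ the degree of the $d$th. The *separating dimension* $d(y)$ is the least $d$ such that some $p\in V_d$ has $y_ip(x_i)>0$ for all $i$.

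**Standing assumptions.**

1. The dimension $n$ is fixed, and the patterns are iid with a density bounded by $M$.
2. There are numbers $\rho=\rho_l\ge2$ such that the cube $K=[-\rho,\rho]^n$ has probability at least $1-l^{-3}$, and the width $\sigma=\sigma_l$ satisfies
$$L/\log\rho\to\infty,\qquad\text{where }\ \Delta:=l^{1/n},\quad L:=\log(\sigma\Delta).$$
3. Both classes occur in the labellings $y$ under consideration.
4. "Eventually" means with probability 1, for all sufficiently large $l$.

Assumption 2 holds for every constant width if the patterns have finite moments of all orders. For bounded patterns it holds whenever $\sigma l^{1/n}\to\infty$.

**Notation.** Fix a small $\delta>0$. Put $c_n:=2(2\,n!)^{1/n}/(1-2^{-1/n})$, and fix $0<\theta\le\min(\delta,1/4)$ with $c_n(3\theta)^{1/n}\le\delta$. Constants $C$ depend only on $n,M,\delta,\theta$, and constants $C_n$ only on $n$.

We write $A\lesssim A'$ for $A\le\rho^{C\Delta}A'$, and set $\xi:=e^{-\delta\Delta L/3}$. By Assumption 2, $\rho^{C\Delta}\xi^{\gamma}\to0$ for all fixed $C,\gamma>0$.

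For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and $|p|\lesssim\|p\|$ on $K$ if $\deg p\le C\Delta$. Let $N(D)$ be the number of monomials of degree at most $D$. Then $D_d\le(n!\,d)^{1/n}$, and for small $\delta$ and large $l$,

$$N(D_d+5\delta\Delta)\le d+C_n\delta l\le 2l\qquad(d\le l). \tag{3}$$

Finally, $G(x):=e^{|x|^2/\sigma}$, and $G_d$ is the part of its Taylor series lying in $V_d$. On $K$ we have $1\le G_d\le G\lesssim1$.

### 2.1 Quantitative general position

With probability 1, interpolation from $V_d$ at any $d$ of the patterns is uniquely solvable, since the relevant determinant is a non-zero polynomial. We need bounds on the interpolants.

For $2\le d\le 2l$ we attach to a set $B\subset\{1,\dots,l\}$ the following *test polynomials* in $V_d$. They depend only on the patterns indexed by $B$.

- If $\#B<d$: a measurably chosen $q_B$ which vanishes on $B$ and has $\|q_B\|=1$.
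- If $\#B=d$: the polynomials $q_{B,e}\pm G_d$ for $e\in\{\pm1\}^B$, where $q_{B,e}$ interpolates the values $e_iG_d(x_i)$, $i\in B$.

The first lemma is a compression argument in the manner of [14].

**Lemma 2.1.** *There are numbers $\mu_d\in(0,1)$ with*

$$\log(1/\mu_d)\le C(d/l)^{1/(2n)}\Delta\log\rho \tag{4}$$

*such that eventually all patterns lie in $K$ and the following holds. For all $d$ and $B$, every non-zero test polynomial $q$ satisfies $|q(x_i)|\le\mu_d\|q\|$ for fewer than $\theta d$ indices $i\notin B$.*

**Proof.** The Remez-type inequality of [3] states that for $q$ of degree at most $D$ and measurable $E\subset K$,

$$\sup_K|q|\le\big(4n\operatorname{vol}K/\operatorname{vol}E\big)^D\sup_E|q|.$$

Expansion in products of Chebyshev polynomials gives $\|q\|\le C_n^D\sup_{[-1,1]^n}|q|$. Hence for $q\neq0$ and $D\ge1$,

$$\operatorname{Prob}\big[x\in K,\ |q(x)|\le\tau^D\|q\|\big]\le C\rho^n\tau. \tag{5}$$

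Put $\lambda_d:=2el/d$ and $\mu_d:=(\rho\lambda_d)^{-AD_d}$. Choose the constant $A$ so large that (5), with $\tau=(\rho\lambda_d)^{-A}$, is at most $\theta\lambda_d^{-1-5/\theta}$. The bound on $D_d$ gives (4).

A given test polynomial is independent of the patterns outside $B$. So, with $j=\lceil\theta d\rceil$, the probability that $j$ of these patterns lie in $K$ and satisfy the inequality is at most

$$\binom lj\big(\theta\lambda_d^{-1-5/\theta}\big)^j\le\lambda_d^{-5d}.$$

There are at most $\lambda_d^d$ sets $B$, each with at most $2^{d+1}\le\lambda_d^{2d}$ test polynomials. Since $\lambda_d^d$ increases for $d\le2l$, the total probability is at most $\sum_d\lambda_d^{-2d}\le2l(el)^{-4}$. Some pattern leaves $K$ with probability at most $l^{-2}$. The Borel-Cantelli lemma completes the proof. Q.E.D.

Up to the end of Section 2.3 we assume that $l$ is large and that the conclusion of Lemma 2.1 holds. No further randomness is used there, so all estimates are uniform in subsets and labellings.

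**Lemma 2.2.** *Let $2\le d\le2l$. Every set $J$ contains a subset $B$ such that:*

1. *there are $P_i\in V_d$, $i\in B$, with $P_i(x_i)=1$, $P_i(x_j)=0$ for $j\in B\setminus\{i\}$, and $\|P_i\|\le\sqrt d/\mu_d\lesssim1$;*
2. *either $\#B=d$, or $\#B<d$ and $\#(J\setminus B)<\theta d$.*

*In particular, $\#B=d$ if $\#J\ge(1+\theta)d$.*

**Proof.** Let $v_i\in\mathbb R^d$ list the first $d$ monomials at $x_i$. As in the construction of Fekete points, choose $B\subset J$ maximizing $\operatorname{vol}(B)\mu_d^{-\#B}$. Here $\operatorname{vol}(B)$ is the $\#B$-dimensional volume spanned by $(v_i)_{i\in B}$, and $\operatorname{vol}(\emptyset)=1$.

By maximality each $v_i$, $i\in B$, is at Euclidean distance at least $\mu_d$ from the span of the others. This gives the polynomials $P_i$. Likewise, each $v_i$, $i\in J\setminus B$, is within $\mu_d$ of the span of $(v_j)_{j\in B}$. If $\#B<d$, then $|q_B(x_i)|\le\mu_d$ on $J\setminus B$, and Lemma 2.1 applies. Q.E.D.

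### 2.2 Separation with a margin

We show next that a slight increase of the degree turns an approximate separation into one with a controlled margin. The first step reverses the signs on a prescribed set.

**Lemma 2.3.** *For every set $B$ there is a polynomial $h$ of degree at most $c_n(\#B)^{1/n}$, with $\|h\|\lesssim1$, such that $h(x_i)\le-1$ for $i\in B$ and $h(x_i)\ge1$ for $i\notin B$.*

**Proof.** Put $B_0:=B$. Given $B_r\ne\emptyset$, take $d=\#B_r+1$ and $q=q_{B_r}\in V_d$. Choose $c\in[0,\mu_d^2]$ at distance at least $\mu_d^2/(4l)$ from each of the $l$ numbers $q(x_i)^2$. Then $h_r:=q^2-c$ is negative precisely on $B_r\cup B_{r+1}$, where

$$B_{r+1}:=\{i\notin B_r;\ q(x_i)^2<c\}.$$

Lemma 2.1 gives $\#B_{r+1}<\theta d\le\#B_r/2$, so the process stops after at most $1+\log_2l$ steps.

In the product $\prod_rh_r$ each set $B_r$ with $r\ge1$ contributes its sign twice. Hence the product is negative precisely on $B$. Its degree is at most $2\sum_r(2\,n!\,2^{-r}\#B)^{1/n}=c_n(\#B)^{1/n}$.

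Divide each factor by its lower bound $\mu_d^2/(4l)$. The resulting factor has norm at most $8l/\mu_d^2$. The bounds (4) form a geometric series, so the product has norm $\lesssim1$. Q.E.D.

**Lemma 2.4.** *Let $2\le d\le2l$ and $e\in\{\pm1\}^J$. Suppose that a non-zero $p\in V_d$ satisfies $e_ip(x_i)\ge-\xi\|p\|$ on $J$. Then there is a polynomial $p^*$ of degree at most $D_d+\delta\Delta$ with $\|p^*\|\lesssim1$ and $e_ip^*(x_i)\ge1$ on $J$.*

**Proof.** Normalize $\|p\|=1$. Put $\tau_0:=\mu_dd^{-3/2}$, $\Lambda:=1+2\rho^{D_d}/\tau_0$ and $\tau_r:=\tau_0\Lambda^{-r}$. For some $0\le r<\lceil1/\theta\rceil$, at most $\theta l$ patterns satisfy $\tau_{r+1}\le|p(x_i)|<\tau_r$. Note that $1/\tau_{r+1}\lesssim1$, and hence $\tau_r>\xi$.

Apply Lemma 2.2 to $T:=\{i\in J;\ |p(x_i)|<\tau_{r+1}\}$. The case $\#B=d$ is impossible, since then $p=\sum_Bp(x_i)P_i$ would have norm less than 1. So $\#(T\setminus B)<2\theta l$. Define

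$$p_1:=p/\tau_{r+1}+2\sum_{i\in B}e_iP_i .$$

Then $\|p_1\|\lesssim1$, and $e_ip_1(x_i)\ge1$ on $B$. The same inequality holds for $i\in J$ with $|p(x_i)|\ge\tau_r$. Indeed, there $p$ has the correct sign, the first term has modulus at least $\Lambda$, and the second at most $\Lambda-1$. This covers all but $3\theta l$ indices of $J$.

Choose $c\in[0,1/2]$ with $|p_1(x_i)+c|\ge1/(8l)$ for all $i$. The sign of $p_1+c$ is wrong at no more than $3\theta l$ indices of $J$. Take $h$ from Lemma 2.3 for these indices, so that $\deg h\le\delta\Delta$, and set $p^*:=8l(p_1+c)h$. Q.E.D.

### 2.3 The sparsest representation

For an expansion (1) put $u_j:=\alpha_j/G(x_j)$ and $U:=\sum_j|u_j|$. The function

$$F(x):=G(x)\hat y(x)=\sum_{j\in J}u_je^{2x\cdot x_j/\sigma}+bG(x)$$

has the same sign as $\hat y$. Its Taylor coefficients $c_a$, indexed by multi-indices $a$, satisfy

$$a!\,(\sigma/2)^{|a|}c_a=m_a+b\gamma_a,\qquad m_a:=\sum_{j}u_jx_j^a, \tag{6}$$

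where $\gamma_a$ are the moments of $n$ independent $\mathcal N(0,\sigma/2)$ variables. For $|a|\le C\Delta$ we have

$$a!\,(\sigma/2)^{|a|}\lesssim e^{|a|L},\qquad|\gamma_a|\lesssim e^{|a|L/2},\qquad|m_a|\lesssim U .$$

On $K$ the exponents $2x\cdot x_j/\sigma$ and $|x|^2/\sigma$ have modulus at most $2n\rho^2/\sigma$. So for $t\ge\delta\Delta/2$ the $t$th term of each exponential series is at most $(C\rho^2e^{-L})^t$ in modulus. Consequently, if $p$ is the Taylor polynomial of $F$ of order $D$, with $\delta\Delta\le D\le C\Delta$, then

$$\sup_K|F-p|\lesssim Ue^{-DL}+|b|e^{-DL/2}. \tag{7}$$

The next lemma says that the signs of the coefficients alone limit the effective degree of an expansion.

**Lemma 2.5.** *Let $2\le d\le l$, and suppose that some $q\in V_d$ satisfies $\alpha_jq(x_j)>0$ for all $j\in J$. Then there is an integer $D'$, with $\delta\Delta\le D'\le D_d+4\delta\Delta$, such that the Taylor polynomial $p$ of $F$ of order $D'$ satisfies*

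$$\sup_K|F-p|\le\xi\|p\|.$$

**Proof.** Put $D:=\lfloor D_d+\delta\Delta\rfloor$. Let $D_1$ be the least even integer $\ge D+\delta\Delta$, and let $D':=D_1+\lceil\delta\Delta\rceil$.

Lemma 2.4, applied to the signs of the $\alpha_j$, gives $p^*$ of degree at most $D$. By (6),

$$U\le\sum_ju_jp^*(x_j)\lesssim\max_{|a|\le D}|m_a|\lesssim\|p\|e^{DL}+|b|e^{DL/2}. \tag{8}$$

For $a=(D_1,0,\dots,0)$ we have $\gamma_a=(\sigma/2)^{D_1/2}(D_1-1)!!\gtrsim e^{D_1L/2}$. So (6) and (8) yield

$$|b|\lesssim\|p\|e^{D_1L/2}+Ue^{-D_1L/2}\lesssim\|p\|e^{D_1L/2}+|b|e^{-\delta\Delta L/2}.$$

The last term can be absorbed on the left. Hence $|b|\lesssim\|p\|e^{D_1L/2}$, and then $U\lesssim\|p\|e^{D_1L}$ by (8). Now (7) gives $\sup_K|F-p|\lesssim\|p\|\xi^{3/2}$, which implies the claim. Q.E.D.

**Theorem 2.6.** *For every $\epsilon>0$, eventually, the following hold for all labellings $y$ and all sets $J$:*

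1. $|s(y)-d(y)|\le\epsilon l$;
2. *if $\#J\le s(y)-\epsilon l$, then $J$ does not fit $y$;*
3. *if $\#J\ge s(y)+\epsilon l$, then $J$ fits $y$.*

**Proof.** *A set which fits is large.* Suppose that (1) classifies all patterns correctly, with all $\alpha_j\neq0$. Suppose also that $V_d$, $2\le d\le l$, separates the signs of the $\alpha_j$ on $J$. The polynomial $p$ of Lemma 2.5 is non-zero and satisfies $y_ip(x_i)\ge-\xi\|p\|$ for all $i$. By Lemma 2.4, applied in $V_{N(D')}$, the labelling $y$ is separated in degree $D_d+5\delta\Delta$. Thus (3) gives

$$d(y)\le d+C_n\delta l. \tag{9}$$

By interpolation we may always take $d=\max(\#J,2)$. So every set which fits $y$ has at least $d(y)-C_n\delta l$ elements. This applies in particular to $I$.

*Every large set fits.* Let $D:=\lfloor D_{d(y)}+\delta\Delta\rfloor$. Lemma 2.4 gives $p^*=\sum_ac_a^*x^a$ of degree at most $D$, with $\|p^*\|\lesssim1$ and $y_ip^*(x_i)\ge1$ for all $i$. Put $D':=D+\lceil\delta\Delta\rceil$ and $d':=N(D')$.

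If $\#J\ge(1+\theta)d'$, then Lemma 2.2 gives $B\subset J$ with a Lagrange basis $(P_j)_{j\in B}$ of $V_{d'}$. Define a linear functional on $V_{d'}$ by $\Phi(x^a):=a!(\sigma/2)^{|a|}c^*_a$. Take $u_j:=\Phi(P_j)$ on $B$, $u_j:=0$ elsewhere, and $b:=0$. Then $m_a=\Phi(x^a)$ for $|a|\le D'$, so by (6) the Taylor polynomial of $F$ of order $D'$ is $p^*$.

Since $U\lesssim e^{DL}$, the bound (7) gives $\sup_K|F-p^*|\lesssim e^{-\delta\Delta L}$, so this supremum is less than 1. Thus $J$ fits $y$. By (3), this covers all $J$ with $\#J\ge d(y)+C_n\delta l$.

*The support set is small.* By (2), Lemma 2.5 applies to the optimal machine with $d=d(y)$. Let $p$ and $D'$ be as in that lemma, and put $d':=N(D')$. We claim that $\#I<(1+2\theta)d'$.

We may assume $\#I\ge(1+\theta)d'$. Lemma 2.2 then gives $B\subset I$ with $\#B=d'$. On $I$ we have $F(x_i)=y_iG(x_i)$. The formula $p=\sum_Bp(x_i)P_i$ therefore gives $\|p\|\lesssim1+\xi\|p\|$, and so $\|p\|\lesssim1$. By (7), also $\sup_K|G-G_{d'}|\lesssim\xi$. Hence

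$$|p(x_i)-y_iG_{d'}(x_i)|\lesssim\xi\qquad(i\in I).$$

Let $q:=q_{B,e}$ with $e=(y_i)_{i\in B}$. Interpolation on $B$ gives $\|p-q\|\lesssim\xi$. Consequently

$$|(q-y_iG_{d'})(x_i)|\lesssim\xi\qquad(i\in I). \tag{10}$$

On the other hand, $\sup_K|F-q|\lesssim\xi$ and both classes occur, so $q$ takes both signs on $K$. As $G_{d'}\ge1$, both test polynomials $q\pm G_{d'}$ have norm $\gtrsim1$. By Lemma 2.1, each of them can satisfy (10) at fewer than $\theta d'$ indices outside $B$. This proves the claim, and (3) gives $s(y)\le d(y)+C_n\delta l$.

The theorem follows from the three parts by taking $\delta$ small. Q.E.D.

Tolerating a few training errors does not change the conclusion.

**Corollary 2.7.** *For every $\epsilon>0$, eventually, for all $y$ and $m$, every expansion (1) with at most $m$ training errors has at least $s(y)-\epsilon l-C_nl(m/l)^{1/n}$ terms.*

**Proof.** Perturb the coefficients so that $\hat y$ vanishes at no pattern, and let $y'$ be its sign pattern. Then $d(y')\le\#J+o(l)$ by (9), or trivially if $y'$ is constant. Multiply a separating polynomial for $y'$ by the polynomial of Lemma 2.3 for $\{i;\ y_i\ne y_i'\}$. This gives $d(y)\le d(y')+C_nl(m/l)^{1/n}$. Q.E.D.

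### 2.4 Random labels and the leave-one-out estimator

From now on the pairs $(x_i,y_i)$ are iid, and both classes have positive probability. Theorem 2.6 reduces the count of support vectors to a problem in finite dimensional convex geometry.

**Theorem 2.8.** *With probability 1, $\limsup s(y)/l\le1/2$. Suppose moreover that $y_i=g(x_i)z_i$, where $g$ is a measurable $\pm1$-valued function and the sign $z_i$ is independent of $x_i$, with $\operatorname{Prob}[z_i=-1]=\eta\in(0,1/2]$. Then with probability 1,*

$$\liminf s(y)/l\ge2\eta(1-\eta).$$

**Proof.** It suffices to prove both bounds for $d(y)$. Let $v_i\in\mathbb R^d$ be as in Lemma 2.2.

*Upper bound.* We have $d(y)>d$ exactly when the convex hull of the iid vectors $y_iv_i$ contains the origin. We use the inequality of Wagner and Welzl [18], in the form of [10, Theorem 8]. It states that if the convex hull of $d$ iid vectors in $\mathbb R^d$ almost surely misses the origin, then the hull of $l>d$ of them contains it with probability at most $\operatorname{Prob}[\operatorname{Bin}(l-1,1/2)\ge d]$. For $d=\lceil(1/2+\epsilon)l\rceil$ these probabilities are summable.

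*Lower bound.* We count vertices of an arrangement by the sampling method of Clarkson and Shor [5], using an objective together with its reverse, as in proofs of the Upper Bound Theorem (cf. [17]). Condition on the patterns and replace $v_i$ by $g(x_i)v_i$.

Suppose $d(y)=d\ge2$. The cone $\{w;\ z_i\,v_i\cdot w\ge0\text{ for all }i\}$ meets $\{w_d=0\}$ only at the origin. Indeed, a non-zero element of $V_{d-1}$ vanishes at no more than $d-2$ patterns, so a weak separator in $V_{d-1}$ could be perturbed into a strict one. Hence the section of the cone by one of the two hyperplanes $\{w_d=\pm1\}$ is a non-empty bounded polytope.

For each $d$ and each of these hyperplanes fix a generic linear objective $\phi$, independent of $z$. A *vertex* is a point $w$ of the hyperplane at which $d-1$ of the forms $v_i\cdot w$ vanish. Let $B$ index these forms. On the hyperplane, $\phi$ equals a constant plus the form $\sum_{i\in B}\kappa_iv_i$, with all $\kappa_i\ne0$. Attach two sign vectors to the vertex:

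$$\zeta_i=\zeta_i'=\operatorname{sign}(v_i\cdot w)\quad(i\notin B),\qquad\zeta_i=-\zeta'_i=\operatorname{sign}\kappa_i\quad(i\in B).$$

The *type* $\pi$ of the vertex is the empirical distribution of the pairs $(\zeta_i,\zeta'_i)$. Thus $\pi(\zeta\neq\zeta')=(d-1)/l$. The vertex minimizing $\phi$ on the polytope above has $\zeta=z$.

Let $H$ denote entropy under $\pi$. We claim that in each hyperplane

$$\#\{\text{vertices of type }\pi\}\le\exp\big(l\min\{H(\zeta|\zeta'),H(\zeta'|\zeta)\}\big). \tag{11}$$

To see this, impose each constraint $t\,v_i\cdot w\le0$, for $i\le l$ and $t=\pm1$, independently with probability $\pi(\zeta\ne\zeta'\,|\,\zeta'=t)$. For a vertex of type $\pi$, consider the event that the constraint $(i,\zeta'_i)$ is imposed exactly for $i\in B$. It has probability $e^{-lH(\zeta|\zeta')}$. On this event the vertex is the unique minimizer of $\phi$ under the imposed constraints. The events are therefore disjoint, which gives the first bound in (11). Replacing $\phi$ by $-\phi$ exchanges $\zeta$ and $\zeta'$ and gives the second.

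For a vertex of type $\pi$ we have $\operatorname{Prob}[z=\zeta]\le e^{-lH(\zeta)}$, and there are only polynomially many types. By (11) and the Borel-Cantelli lemma, almost surely every limit point $\pi$ of the types of the minimizing vertices satisfies

$$\pi(\zeta=-1)=\eta,\qquad H(\zeta|\zeta')\ge H(\zeta),\qquad H(\zeta'|\zeta)\ge H(\zeta).$$

The first inequality makes $\zeta$ and $\zeta'$ independent. The second then gives $\eta':=\pi(\zeta'=-1)\ge\eta$. Hence $\pi(\zeta\ne\zeta')=\eta+\eta'(1-2\eta)\ge2\eta(1-\eta)$. Q.E.D.

For $\eta=1/2$ the two bounds meet, in every dimension. On the line the lower bound is attained for every $\eta$, as we now show.

Let $R_{clas}:=\operatorname{Prob}[y\hat y(x)<0]$ and $R_{exp}:=\operatorname{Prob}[y\hat y(x)<1]$ be the risks of the optimal machine trained on $l-1$ examples with width $\sigma_l$. Let $\hat y^{(l\setminus i)}$ denote the machine trained without example $i$. We use the hard margin form of [12, Lemma 2.3]: provided the reduced sample contains both classes,

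$$\alpha_i\ne0\iff y_i\hat y^{(l\setminus i)}(x_i)<1. \tag{12}$$

Indeed, by the Kuhn-Tucker conditions and uniqueness of the expansion, each side fails exactly when the full and the reduced machines coincide. Thus in every dimension

$$\mathbf E[R_{clas}]\le\mathbf E[R_{exp}]=\mathbf E[s(y)]/l+o(1)=\mathbf E[d(y)]/l+o(1). \tag{13}$$

**Corollary 2.9.** *Let $n=1$ and $\psi(x):=\operatorname{Prob}[y=1|x]$. Then $s(y)/l$ converges with probability 1 to $2\mathbf E[\psi(1-\psi)]$, the nearest neighbour risk of [8]. Also $\mathbf E[R_{clas}]$ converges to this limit, so Vapnik's inequality in (13) is asymptotically an equality.*

**Proof.** On the line, $d(y)$ is the number of runs of equal labels. A run starts where a label differs from that of the left neighbour $x^-$. We have $\mathbf E|\psi(x^-)-\psi(x)|\to0$, by the quantile transform and continuity of translations in $L^1$. So for each label and each interval $T$, the expected number of runs with that label starting in $T$ is $l\int_T\psi(1-\psi)\,dP+o(l)$, where $P$ is the law of $x$. Replacing one example changes $d(y)$ by at most 2. McDiarmid's inequality and Theorem 2.6 give the first claim.

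Apply (9) to the optimal machine, with $d$ the number of runs of labels along $I$. It shows that all but $o(l)$ runs of $y$ contain a support vector. Since $s(y)=d(y)+o(l)$, support vectors and runs are in one-to-one correspondence, up to $o(l)$ exceptions.

Put $r_l^\pm(x):=\operatorname{Prob}[\pm\hat y(x)<1]$, the probability being over the $l-1$ training examples. Counting the support vectors of each class in $T$ by means of (12), we obtain

$$\int_T\psi\,r_l^+\,dP\to\int_T\psi(1-\psi)\,dP,\qquad\int_T(1-\psi)\,r_l^-\,dP\to\int_T\psi(1-\psi)\,dP.$$

Every weak\* limit point $(r^+,r^-)$ therefore has $r^+=1-\psi$ where $\psi>0$, and $r^-=\psi$ where $\psi<1$. Now

$$0\le\operatorname{Prob}[|\hat y(x)|<1]=r_l^+(x)+r_l^-(x)-1\le\min(r_l^+(x),r_l^-(x)).$$

Every weak\* limit point of this function vanishes, by the equality where $0<\psi<1$ and by the inequalities elsewhere. So its integral tends to 0. This integral bounds $\mathbf E[R_{exp}-R_{clas}]$. Q.E.D.

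## 3 Brief discussion of results

**Essentiality of assumptions.** Some lower bound on the width is necessary. For a fixed sample and $\sigma\to0$ every pattern becomes a support vector. On the line, however, any $d(y)$ centres still fit, because the Gaussians form a Chebyshev system. We do not claim that the range in Assumption 2 is the largest possible. The proof also uses more than analyticity of the kernel, namely the superexponential decay in (7).

**Centres outside the sample.** For $n\ge2$ the restriction to training points matters. Take uniform patterns in the unit cube, with labels alternating across $m=\lfloor c\Delta\rfloor$ equal parallel slabs. Then $m$ centres on a line orthogonal to the slabs suffice. A polynomial of degree at most $m/4$ misclassifies about a quarter of the cube or more. For small $c$ the VC bound therefore shows that $d(y)$, and hence $s(y)$, is of order $l$. Free centres [4] can thus achieve what no selection of training points can.

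**Selection of centres and of the width.** For the purpose of fitting the labels, an arbitrary subset of the data, such as the random one used in [13], is within $o(l)$ terms of the best subset. Since $d(y)$ does not involve the kernel, any two admissible sequences of widths give the same number of support vectors up to $o(l)$. By (13) they also give asymptotically the same expected margin error.

**What remains open.** The error in Theorem 2.6 is additive, so the theorem is most informative when $s(y)$ is of order $l$, as it is under label noise. For a constant width the convergence provided by the proof is only logarithmic in $l$. For $n\ge2$ and $0<\eta<1/2$ we have not determined the limit of $d(y)/l$, nor whether the inequality in (13) is asymptotically an equality.
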